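# Without a Common Clock, Scalable Linear Output Feedback Consensus Is No Faster Than Time-Invariant Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic and sampled-data controllers can exceed the gain margin available to linear time-invariant (LTI) controllers. We show that large consensus networks lose this advantage when their clocks are unrelated. The agents are identical, controllable and observable. They are coupled by weighted undirected graphs of any size with nonzero Laplacian eigenvalues in $[a,b]$. Each runs the same linear hybrid protocol, which uses only its own output and a weighted sum of relative outputs, and which admits zero input on synchronized free motions. Let $\gamma^*$ be the best decay rate that one LTI compensator can guarantee for all loop gains in $[a,b]$. Under arbitrary clock phases, no periodic protocol guarantees a rate above $\gamma^*$, and neither does any time-varying protocol with transient bounds independent of the graph and phases. Every positive rate below $\gamma^*$ is attained on every clustering by sufficiently frequent asynchronous sampling, with a sampling bound independent of network size. For single-input single-output agents without imaginary-axis poles or zeros, this gives an exact solvability threshold for $b/a$. In contrast, any known bound on the clock offsets, however large, makes every rate attainable.

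**Keywords:** Multi-Agent Systems; Networked Systems; Hybrid Systems; Fundamental Limitations; Gain Margin

## 1. Introduction

### 1.1 Motivation

Vehicles and other networked devices can often sense one another's outputs without being able to share internal estimates. They take these measurements intermittently, each on its own timer. Zegers and Phillips [1] model this situation for identical LTI agents in a clustered network. They certify consensus by a matrix inequality and leave the construction of a controller open.

This raises a prior question: for which agents and graphs does a suitable controller exist, and how fast can it be? The answer does not follow from LTI theory. A timer makes a controller time-varying, and time variation can overcome the limits imposed by unstable poles and zeros.

### 1.2 Background

Under an LTI protocol, the network decouples into one loop for each Laplacian eigenvalue [2]. Stabilizability and detectability suffice when controller states may be exchanged [3,4], but not for static output feedback [4].

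With dynamic feedback of relative outputs, designing for a spectral interval is a gain-margin problem; see, for example, [5]. The optimal LTI gain margin of a scalar plant is known, and it is finite if the plant has both a pole and a zero in the open right half-plane [6,7]. Periodic compensation and generalized holds remove such restrictions in a single loop [8–10]. Because synchronous timers preserve the decoupling, these methods also apply to networks with a perfect common clock.

### 1.3 Comparison to Previous Work

Asynchronous timers destroy the decoupling. The results in [1,11–13] give sufficient conditions for particular asynchronous protocols, and the certificate in [12] is independent of network size. We know of no earlier impossibility theorem for general asynchronous linear output feedback protocols.

Section 4.3 of [1] asserts that controllability and observability yield a stabilizing static gain. A double integrator with position output shows otherwise. Our results determine when dynamic compensation and timers can repair this for networks of all sizes.

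Averaging a closed loop over time shifts is a classical way to show that time-varying control does not improve an induced norm [14]. That argument does not bound gain margins, as [8,9] demonstrate. Our main observation is that a network with unrelated clocks carries out the averaging itself, so that a pole of the averaged loop produces a mode of a finite network. Enlarging the dimension to obtain a converse theorem has a precedent in [15].

### 1.4 Control Strategy Description & Contributions

We consider identical linear protocols that must work on all weighted undirected graphs with a given spectral interval. Section 3 defines the class precisely.

1. Theorem 1 shows that the LTI rate $\gamma^*$ cannot be exceeded by a periodic protocol, or by an aperiodic one with uniform transient bounds. This holds for multivariable agents, for every controller order and sampling rate, and even with continuous measurements. A periodic protocol that exceeds $\gamma^*$ with a common clock fails under typical random phases on suitable large graphs.
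2. Theorem 2 attains every positive rate below $\gamma^*$ by passing the held measurements of [1] through an LTI compensator. One explicit sampling bound serves all sizes and clusterings.
3. Theorem 3 attains every rate once the clock offsets have a known bound. Each agent temporarily imitates a plant with a better gain margin, and repairs its true state while nobody is listening.

### 1.5 Organization

Sections 2–4 introduce the graphs, problem and models. Section 5 proves the limit and its attainability. Section 6 treats bounded offsets, and Section 7 gives examples. The appendices prove three supporting lemmas.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B^+$ for the pseudoinverse, and $*$ for convolution on $[0,\infty)$. Let $\mathbb C_\gamma=\{s:\operatorname{Re}s>-\gamma\}$. A matrix or polynomial is *$\gamma$-stable* if its eigenvalues or roots have real part less than $-\gamma$.

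For a stacked vector $x=(x_p)$, the disagreement $x^\perp$ has blocks $x_p-\frac1N\sum_qx_q$. Kronecker factors $\otimes I$ are often suppressed. Suprema of derivatives are essential suprema, and the constant $C$ may change from line to line.

### 2.2 Graphs

Fix $0<a<b$. Let $\mathbb G$ contain all finite connected undirected graphs, with weights $a_{pq}\ge0$, whose Laplacian $L$ has its nonzero eigenvalues in $[a,b]$. A common factor in the weights can be absorbed in the controller. We therefore normalize
$$[a,b]=[1-\varrho,1+\varrho],\qquad 0<\varrho<1.$$

**Lemma 1.** There is a dense set $\mathcal N\subset[-\varrho,\varrho]$ with the following property. For each $\nu\in\mathcal N$, some regular, equally weighted graph in $\mathbb G$ has an adjacency matrix $W$ satisfying
$$W\mathbf 1=\mathbf 1,\qquad W\phi=\nu\phi,$$
where $\phi\perp\mathbf 1$ has entries $\pm1$. For every $J\ge1$, the graph $\mathcal G_J$ with adjacency matrix $W\otimes(\mathbf 1_J\mathbf 1_J^\top/J)$ also belongs to $\mathbb G$. △

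*Proof.* See Appendix A. ∎

Thus $\mathcal G_J$ replaces each vertex $v$ by $J$ copies $(v,j)$ having the same neighbors.

### 2.3 Cluster and Inter-Cluster Sub-Graphs

As in [1], a clustering is a partition of the vertices. The edges joining two given clusters form an inter-cluster. Let $L_0$ be the Laplacian of all edges inside clusters, and let $L_r$, $r\ge1$, be that of inter-cluster $r$. Then $L=L_0+\sum_{r\ge1}L_r$.

## 3. Problem Formulation

Agent $p$ obeys
$$\dot x_p=Ax_p+Bu_p,\qquad y_p=Hx_p,\tag{1}$$
with $x_p\in\mathbb R^n$ and $y_p\in\mathbb R^m$. Throughout, $(A,B,H)$ is controllable and observable, and $P(s)=H(sI-A)^{-1}B$. The relative output is $e_p=\sum_qa_{pq}(y_q-y_p)$. The clock of agent $p$ reads $t+\theta_p$, where the *phase* $\theta_p\in\mathbb R$ is unknown.

**Definition 1.** A *protocol* consists of bounded measurable matrix functions $F_1,F_2,F_3$ on $\mathbb R$ and an event set $\mathcal S\subset\mathbb R$ whose gaps are bounded away from zero. These data are the same for all agents and graphs. Agent $p$ has a finite-dimensional controller state $c_p$ and runs
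$$
\begin{aligned}
\dot c_p&=F_1(t+\theta_p)\,(c_p,y_p,e_p), && t+\theta_p\notin\mathcal S,\\
c_p^+&=F_2(t+\theta_p)\,(c_p,y_p,e_p), && t+\theta_p\in\mathcal S,\\
u_p&=F_3(t+\theta_p)\,(c_p,y_p,e_p).
\end{aligned}\tag{2}
$$
The protocol must be *non-invasive*: for every phase and every $x_0$, some initial state with $|c_p(0)|\le C|x_0|$ gives $u_p\equiv0$ when $e_p\equiv0$ and $y_p=He^{At}x_0$. Here $C$ is independent of the phase. The protocol is *periodic* if its data have a common period $h$. △

Solutions are right-continuous and start from arbitrary states at $t=0$. Non-invasiveness is automatic if the protocol does not use $y_p$. It excludes the trivial solution in which each agent stabilizes itself to the origin.

**Definition 2.** A protocol *attains rate* $\gamma\in\mathbb R$ if, for every graph in $\mathbb G$ and all phases, every solution satisfies
$$|x^\perp(t)|=O(e^{-\gamma t}).\tag{3}$$
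It does so *uniformly* if $|x^\perp(t)|\le Ce^{-\gamma t}|(x(0),c(0))|$, with $C$ independent of the graph and phases. △

Now connect a finite-dimensional LTI compensator to the input of (1), and denote the resulting cascade by $(\mathcal A,\mathcal B,\mathcal H)$. The single-loop benchmark is
$$
\gamma^*=\sup\bigl\{\gamma:\ \text{for some compensator, }\mathcal A-\lambda\mathcal B\mathcal H\text{ is $\gamma$-stable for all }\lambda\in[a,b]\bigr\}.\tag{4}
$$
It lies in $(-\infty,\infty]$ and depends only on $P$ and $b/a$. Our objective is to compare the attainable rates with $\gamma^*$.

## 4. Hybrid System Modeling

### 4.1 Timer Mechanisms

Our constructions use the timers of [1]. Agent $p$ has a timer that decreases at unit rate and is reset at zero to any value in $[T_1^p,T_2^p]$. Inter-cluster $r$ has a similar timer with reset interval $[T_3^r,T_4^r]$. All lower bounds are positive. We call the timers *$T$-bounded* if all their values are at most $T$.

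A design for arbitrary clustered networks must handle a single cluster with constant reset values. In that case, any common linear controller driven by the agent timers and relative outputs is a periodic protocol. This includes the controller of [1] with common parameters.

### 4.2 Consensus Controller Design

The variables $\eta_p$ and $\zeta_{pr}$ are constant between events. When the timer of agent $p$ or of inter-cluster $r$ expires, respectively, we set
$$\eta_p^+=-(L_0y)_p,\qquad \zeta_{pr}^+=-(L_ry)_p.$$
If $p$ is not in inter-cluster $r$, then $\zeta_{pr}\equiv0$. The held measurement and the size of its initial data are
$$
\hat e_p=\eta_p+\sum_r\zeta_{pr},\qquad
\omega_0^2=\sum_p\Bigl(|\eta_p(0)|+\sum_r|\zeta_{pr}(0)|\Bigr)^2 .
$$
Feeding $\hat e_p$ to an LTI compensator gives
$$\dot z_p=\mathcal Az_p+\chi_p(t)\mathcal B\hat e_p,\qquad y_p=\mathcal Hz_p,\tag{5}$$
where $z_p$ is the cascade state and $\chi_p\equiv1$. In Section 6 we also use switches $\chi_p(t)\in\{0,1\}$.

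### 4.3 The Isolated Loop

On $\mathcal G_J$, all copies of $v$ measure $e_{v,j}=w_v-y_{v,j}$, where
$$w_v=\sum_{v'}W_{vv'}\,\frac1J\sum_jy_{v',j}.\tag{6}$$
The *isolated loop* is one agent running (2) with $e=w-y$, for an external continuous signal $w$. Its state $\psi=(x,c)$ obeys a linear impulsive system.

Let $\Psi(t,\sigma)$ be the first $n$ rows of its transition matrix in local time. For phase $\theta$, variation of constants gives
$$
\begin{aligned}
x(t)&=\Psi(t+\theta,\theta)\psi(0)+(\mathcal X_\theta w)(t),\\
(\mathcal X_\theta w)(t)&=\int_{(\theta,t+\theta]}\Psi(t+\theta,\sigma)\,\Gamma(d\sigma)\,w(\sigma-\theta).
\end{aligned}\tag{7}
$$
The matrix measure $\Gamma$ consists of a bounded density and bounded atoms on $\mathcal S$.

The coefficients are bounded, the events are separated, and $x$ does not jump. On each bounded horizon, the functions $r\mapsto\Psi(\sigma+r,\sigma)$ are therefore uniformly Lipschitz, and solutions with $\psi(0)=0$ satisfy
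$$|\psi(t)|+|\dot x(t)|\le C\sup_{[0,t]}|w|.\tag{8}$$
These constants do not depend on $\sigma$ or $\theta$.

## 5. Stability Analysis

The first two lemmas turn the phase average of the isolated loop into an LTI compensator. Both assume that
$$\|\Psi(t,\sigma)\|\le Ce^{-\gamma(t-\sigma)}\qquad\text{for all }t\ge\sigma.\tag{9}$$

**Lemma 2.** Under (9), there is a continuous matrix function $k(r)=O(e^{-\gamma r})$, with Laplace transform $X(s)$, such that:

1. For each continuous $w$ and each bounded horizon, $k*w$ is a uniform limit of finite averages $\frac1J\sum_j\mathcal X_{\theta_j}w$.
2. $Y=(I-XH)(sI-A)^{-1}$ is the Laplace transform of a continuous function that is $O(e^{-\gamma t})$.
3. $BB^+(sI-A)X=(sI-A)X$.

For an $h$-periodic protocol, $k$ is the function $k_h$ defined below. △

*Proof.* Put
$$k_\Theta(r)=\frac1\Theta\int_{(0,\Theta]}\Psi(\sigma+r,\sigma)\,\Gamma(d\sigma).$$
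For $\Theta\ge1$, these functions are bounded by $Ce^{-\gamma r}$ and are uniformly Lipschitz on bounded intervals. By the Arzelà–Ascoli theorem, they converge locally uniformly to some $k$ along a sequence $\Theta\to\infty$. In the periodic case, $k=k_h$.

Substitute $r=t+\theta-\sigma$ in (7) and apply Fubini's theorem. For fixed $t$, this gives
$$\frac1\Theta\int_0^\Theta(\mathcal X_\theta w)(t)\,d\theta=(k_\Theta*w)(t)+O(1/\Theta),$$
where the error comes from the two ends of the $\sigma$-interval. Hence, on any finite set of times, $k*w$ lies in the closed convex hull of the functions $\mathcal X_\theta w$. By (8), these functions are uniformly Lipschitz on each bounded horizon. A fine time grid and rational convex weights now give Item 1.

Next take $w=He^{At}x_0$. By non-invasiveness, the isolated loop has a solution with $x=e^{At}x_0$ and $|\psi(0)|\le C|x_0|$. Equations (7) and (9) give
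$$|e^{At}x_0-(\mathcal X_\theta w)(t)|\le Ce^{-\gamma t}|x_0|$$
for every $\theta$. By Item 1, the same bound holds with $k*w$ in place of $\mathcal X_\theta w$. This proves Item 2.

Finally, each $x=\mathcal X_\theta w$ satisfies $(I-BB^+)\bigl(x(t)-A\int_0^tx\bigr)=0$. So does $x=k*w$. Taking $w$ constant and applying the Laplace transform proves Item 3. ∎

**Lemma 3.** Suppose that (9) holds and that $\det(I-\nu HX(s))\ne0$ for all $\nu\in[-\varrho,\varrho]$ and $s\in\mathbb C_\gamma$. Then $\gamma^*\ge\gamma$. △

*Proof.* Fix $\gamma'<\gamma$, and let $\Omega$ be the closure of $\mathbb C_{\gamma'}$. Both $X$ and $Y$ are analytic near $\Omega$. By the Riemann–Lebesgue lemma, they vanish at infinity in $\Omega$.

Choose $K,G$ so that $A+BK$ and $A-GH$ are $\gamma'$-stable. Then
$$Z=\bigl(I+H(sI-A)^{-1}G\bigr)^{-1}=I-H(sI-A+GH)^{-1}G$$
is bounded on $\Omega$. Consider the Youla-parametrized compensator
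$$\dot{\hat x}=A\hat x+Bu-G(e+H\hat x),\qquad u=K\hat x+Q\,(e+H\hat x).$$
With $e=w-y$, the transfer function from $w$ to $x$ is
$$X_Q=(sI-A-BK)^{-1}B\bigl(Q-K(sI-A)^{-1}G\bigr)Z.\tag{10}$$
For a minimally realized proper rational $Q$, the eigenvalues of this loop are those of $A+BK$ and $A-GH$, together with the poles of $Q$.

Define
$$Q_0=\bigl(B^+(sI-A)-K\bigr)(X-YG)+B^+G.$$
This function is analytic near $\Omega$ and is $o(|s|)$ at infinity in $\Omega$. Since $X-YG=XZ^{-1}-(sI-A)^{-1}G$, we have
$$Q_0-K(sI-A)^{-1}G=\bigl(B^+(sI-A)-K\bigr)XZ^{-1}.$$
Item 3 of Lemma 2 and (10) therefore give $X_{Q_0}=X$.

Fix $\beta>\gamma'$. The function $Q_0/(s+\beta)$ is continuous on $\Omega\cup\{\infty\}$ and vanishes at infinity. Map $\Omega$ onto the unit disc and use polynomial approximation. This approximates $Q_0/(s+\beta)$ uniformly by real proper rational functions without poles in $\Omega$. Because the limit vanishes at infinity, we may multiply the approximants by $(1+\epsilon(s+\gamma'))^{-2}$, with $\epsilon$ small.

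Thus there are strictly proper real rational $Q$, without poles in $\Omega$, for which $\sup_\Omega\|Q-Q_0\|/|s+\beta|$ is arbitrarily small. As $(s+\beta)(sI-A-BK)^{-1}$ is bounded on $\Omega$, (10) makes $X_Q$ uniformly close to $X$. By compactness, we can choose $Q$ so that
$$\det(I-\nu HX_Q(s))\ne0\qquad\text{on }[-\varrho,\varrho]\times\Omega.$$

Closing the loop with $w=\nu y$ gives $e=-(1-\nu)y$ and multiplies the characteristic polynomial by this determinant. The closed loop is therefore $\gamma'$-stable for every gain $1-\nu\in[a,b]$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

**Theorem 1.** Let $\gamma>\gamma^*$.

1. No periodic protocol attains rate $\gamma$. More precisely, every $h$-periodic protocol has at least one of the following properties:
   - Some solution violates (3) on a graph in $\mathbb G$ with all phases equal.
   - Along some sequence of graphs in $\mathbb G$, independent uniform phases on $[0,h)$ admit a solution violating (3), with probability tending to one.
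2. No protocol, periodic or not, attains rate $\gamma$ uniformly.

Both conclusions remain true if $\mathbb G$ is restricted to regular graphs with equal edge weights. △

*Proof.* We use only the graphs of Lemma 1. For Item 1, assume that (3) holds on them when all phases are equal. For Item 2, assume for contradiction that the uniform bound holds on them.

*Step 1: the isolated loop satisfies (9).* On $\mathcal G_2$, give every agent phase $\sigma$. Start the two copies of one vertex at $\psi$ and $-\psi$, and start all other agents at zero. Then every signal (6) vanishes, and
$$|x^\perp(t)|=\sqrt2\,|\Psi(t+\sigma,\sigma)\psi|.$$
In the uniform case this proves (9). In the periodic case it proves (9) for $\sigma\in h\mathbb Z$. For other $\sigma$, factor the transition through the next multiple of $h$.

*Step 2: the averaged loop has a slow mode.* Since $\gamma>\gamma^*$, Lemma 3 gives a zero of $\det(I-\nu_1HX)$ in $\mathbb C_\gamma$ for some $\nu_1\in[-\varrho,\varrho]$. The determinant tends to one as $s\to+\infty$, so this zero is isolated. By Hurwitz's theorem, a fixed compact disc $\mathbb D_1\subset\mathbb C_\gamma$ contains a zero for every $\nu$ near $\nu_1$.

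Each $s$ is a zero for at most $m$ values of $\nu$, and $\mathcal N$ is dense. Hence infinitely many points $s_0\in\mathbb D_1$ satisfy
$$\det(I-\nu HX(s_0))=0\quad\text{for some }\nu\in\mathcal N.\tag{11}$$

*Step 3: periodic responses.* Suppose that the protocol is periodic. For $s\in\mathbb C_\gamma$ and a continuous $h$-periodic function $\varphi$, define
$$
(\mathcal T_\theta(s)\varphi)(t)=\int_{(-\infty,t+\theta]}H\Psi(t+\theta,\sigma)e^{-s(t+\theta-\sigma)}\,\Gamma(d\sigma)\,\varphi(\sigma-\theta).
$$
The integral converges by (9) and is $h$-periodic in $t$.

For $t\ge0$, the signal $e^{st}\mathcal T_\theta(s)\varphi$ is the output of a complex solution of the isolated loop with input $w=e^{st}\varphi$. Indeed, the part with $\sigma>\theta$ is $H\mathcal X_\theta w$. The remaining part is a pointwise limit of free responses $H\Psi(t+\theta,\theta)\psi$. These form a finite-dimensional space, so the limit is itself a free response.

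On the restrictions of that space to $[0,h]$, the supremum norm controls the Lipschitz norm. Together with (8) and (9), this shows that $\mathcal T_0(s)$ maps continuous periodic functions boundedly into Lipschitz ones. The bound is locally uniform in $s$, and the dependence on $s$ is analytic.

Let $\mathcal P$ be the Banach space of $h$-periodic, $\frac12$-Hölder functions with values in $\mathbb C^m$. We have $\mathcal T_\theta=S_\theta\mathcal T_0S_{-\theta}$, where $S_\theta$ is translation by $\theta$. Translation is norm-continuous in $\theta$ as a map from $\mathcal P$ to continuous functions, and also as a map from Lipschitz functions to $\mathcal P$. Thus $\mathcal T_\theta(s)$ is norm-continuous on $\mathcal P$ in $(\theta,s)$. It is compact because Lipschitz functions embed compactly in $\mathcal P$.

By Fubini's theorem, the mean $\bar{\mathcal T}=\frac1h\int_0^h\mathcal T_\theta\,d\theta$ is
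$$(\bar{\mathcal T}(s)\varphi)(t)=\int_0^\infty Hk(r)e^{-sr}\varphi(t-r)\,dr.$$
It acts as $HX(s)$ on constants, and its norm tends to zero as $s\to+\infty$. By the analytic Fredholm theorem, $I-\bar{\mathcal T}$ is invertible outside a discrete subset of $\mathbb C_\gamma$. So is $I-W\otimes\bar{\mathcal T}$, for any fixed matrix $W$.

*Step 4: proof of Item 1.* Choose $(\nu,s_0)$ in (11) with $I-\bar{\mathcal T}(s_0)$ invertible, and take $W,\phi$ from Lemma 1. The operator $\mathcal M=I-W\otimes\bar{\mathcal T}$ has a null vector $\phi\otimes\xi$ at $s_0$, where $\xi\ne0$ is constant. Choose a closed disc $\mathbb D\subset\mathbb C_\gamma$ about $s_0$ such that $I-\bar{\mathcal T}$ is invertible on $\mathbb D$ and $\mathcal M$ is invertible on $\partial\mathbb D$.

Draw independent uniform phases $\theta_{v,j}$, $j\ge1$, and put
$$\mathcal T_v^J=\frac1J\sum_{j\le J}\mathcal T_{\theta_{v,j}},\qquad \mathcal M_J=I-(W\otimes I)\operatorname{diag}_v(\mathcal T_v^J).$$
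Almost surely, each sequence $(\theta_{v,j})_j$ is equidistributed. Then $\mathcal T_v^J\to\bar{\mathcal T}$ and $\mathcal M_J\to\mathcal M$ in norm, uniformly on $\mathbb D$.

Suppose that infinitely many $\mathcal M_J$ were invertible throughout $\mathbb D$. Their inverses would be uniformly bounded on $\partial\mathbb D$, and hence at $s_0$ by the maximum principle. This contradicts $\mathcal M_J(s_0)(\phi\otimes\xi)\to0$. By the Fredholm alternative, for all large $J$ there are therefore $s_J\in\mathbb D$ and $\varphi=(\varphi_v)\ne0$ with
$$\mathcal M_J(s_J)\varphi=0.$$

The functions $\varphi_v$ cannot all be equal. If they were, averaging this equation over $v$ would make $I-\operatorname{mean}_v\mathcal T_v^J(s_J)$ singular. For large $J$, the choice of $\mathbb D$ excludes this.

Drive agent $(v,j)$ by $w_v=e^{s_Jt}\varphi_v$, using the initial state from Step 3. The equation $\mathcal M_J(s_J)\varphi=0$ is exactly (6), so we obtain a complex solution on $\mathcal G_J$. Some difference $w_v-w_{v'}$ is $e^{s_Jt}$ times a nonzero periodic function. By (6), it is bounded by $C|x^\perp(t)|$. Since $\operatorname{Re}s_J>-\gamma$, the real or imaginary part of this solution violates (3). This holds almost surely for all large $J$, which proves Item 1.

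*Step 5: proof of Item 2.* Take any pair in (11), with the corresponding $W,\phi$. Choose a real continuous function $g$, supported in $[0,1]$, whose Laplace transform at $s_0$ lies outside the range of $I-\nu HX(s_0)$.

For phases $\theta_1,\dots,\theta_J$, couple $J$ isolated loops with zero initial states through the common input
$$w_J=g+\frac\nu J\sum_jH\mathcal X_{\theta_j}w_J.$$
Call their states $\psi_j$. By (8) and Gronwall's inequality, $w_J$ and all $\psi_j$ are bounded on $[0,1]$, independently of $J$ and the phases.

For $t\ge1$, the states $\psi_{v,j}=\phi_v\psi_j$ form an unforced solution on $\mathcal G_J$ with $x=x^\perp$. Apply the uniform bound from time $1$ and divide by the square root of the number of agents. This gives
$$|w_J(t)|\le Ce^{-\gamma t}\qquad(t\ge0),\tag{12}$$
with $C$ independent of $J$ and the phases.

Let $\bar w$ solve the Volterra equation $\bar w=g+\nu Hk*\bar w$. Fix a horizon and $\epsilon>0$. Lemma 2 provides phases for which $\frac1J\sum_j\mathcal X_{\theta_j}\bar w$ is within $\epsilon$ of $k*\bar w$ on that horizon. Subtracting the two equations and applying (8) and Gronwall's inequality gives $w_J-\bar w=O(\epsilon)$ there, uniformly in the phases.

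Hence $\bar w$ also satisfies (12). Its Laplace transform $\hat w$ converges at $s_0$, and
$$(I-\nu HX(s_0))\hat w(s_0)=\hat g(s_0).$$
This contradicts the choice of $g$. ∎

The matching construction rests on the following estimate. Suppose that $\gamma\ge0$ and that $\mathcal A-\lambda\mathcal B\mathcal H$ is $\gamma$-stable for all $\lambda\in[a,b]$. By compactness, there are $\beta>\gamma$ and $c_0$ with $\|e^{(\mathcal A-\lambda\mathcal B\mathcal H)t}\|\le c_0e^{-\beta t}$ for all these $\lambda$. Put $c_1=b\|\mathcal B\|\|\mathcal H\|$ and $c_2=\|\mathcal A\|+c_1$. Choose $T\in(0,1]$ so that
$$4c_1Te^{\gamma T}\Bigl(1+\frac{c_0c_2}{\beta-\gamma}\Bigr)\le1.\tag{13}$$

**Lemma 4.** Let (5) hold on $[0,t]$, on a graph in $\mathbb G$ with $T$-bounded timers. Define $M(s)=\sup_{[s-T,s]}\max\{|z^\perp|,|\dot z^\perp|\}$. For $T\le t_0\le t$:

1. $M(T)\le C(|z^\perp(0)|+\omega_0)$ and $M(t)\le Ce^{C(t-t_0)}M(t_0)$.
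2. If every $\chi_p=1$ on $(t_0,t)$, then $M(t)\le Ce^{-\gamma(t-t_0)}M(t_0)$.

Moreover, $|\hat e(t)|\le CM(t)$. The constants are independent of the graph, clustering, timers and switches. △

*Proof.* See Appendix B. ∎

**Theorem 2.** Let $0<\gamma<\gamma^*$. Choose a compensator that is feasible for $\gamma$ in (4), feed it with $\hat e_p$, and choose $T$ by (13). There is one constant $C$ such that, for every graph in $\mathbb G$, every clustering and all $T$-bounded timers,
$$|z^\perp(t)|\le Ce^{-\gamma t}\bigl(|z^\perp(0)|+\omega_0\bigr).$$
In particular, a periodic protocol attains rate $\gamma$ uniformly. △

*Proof.* Apply both items of Lemma 4 with $t_0=T$. For the last claim, take one cluster and the constant reset value $T$. ∎

Call the consensus problem *solvable* if some positive rate is attained by a periodic protocol, or attained uniformly by any protocol.

**Corollary 1.** The problem is solvable if and only if $\gamma^*>0$. In that case, the supremum of the rates so attained is $\gamma^*$.

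Suppose also that $P$ is scalar and has no pole or zero on the imaginary axis. If $P$ is stable or minimum phase, the problem is solvable for every $b/a$. Otherwise, it is solvable if and only if
$$\frac ba<\Bigl(\frac{\mu+1}{\mu-1}\Bigr)^2,\qquad \mu=\inf_{R\text{ stabilizes }P}\Bigl\|\frac{PR}{1+PR}\Bigr\|_\infty.\tag{14}$$
△

*Proof.* The first part combines Theorems 1 and 2. The gain-margin theorem [6], [7, Chapter 11] states that the supremum of the ratios $b/a$ for which one LTI compensator stabilizes every $\lambda P$, $\lambda\in[a,b]$, is infinite for stable or minimum-phase $P$. Otherwise, it is the bound in (14). Stability on a compact gain interval persists when the interval or the required rate is increased slightly. Hence $\gamma^*>0$ exactly when $b/a$ is strictly below that supremum. ∎

**Remark 1.** These results concern disagreement. The compensator in Theorem 2 may be unstable, and its modes can then appear in the common motion.

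## 6. Robustness to Bounded Clock Offsets

Theorem 1 uses phases spread over an entire period. We now show that any known bound on their differences removes the limit. The first step is a compensator whose input-output behavior imitates a system with a large gain margin.

**Lemma 5.** For every $\gamma>0$, there are a proper rational matrix $R$ and matrices
$$\mathcal A=\operatorname{diag}(A,A_f),\qquad \mathcal B=\begin{bmatrix}G\\B_f\end{bmatrix},\qquad \mathcal H=\begin{bmatrix}H&H_f\end{bmatrix}$$
such that $PR=\mathcal H(sI-\mathcal A)^{-1}\mathcal B$ and $\mathcal A-\lambda\mathcal B\mathcal H$ is $\gamma$-stable for all $\lambda\in[a,b]$. △

*Proof.* See Appendix C. ∎

The compensator $R$ may cancel unstable zeros of $P$. We therefore run it for a finite time and then remove the hidden state error.

**Theorem 3.** Let $\gamma>0$ and $\delta\ge0$. There are an $h$-periodic linear hybrid controller, driven only by $\hat e_p$, and constants $T,C>0$ with the following property. For every graph in $\mathbb G$, every clustering, all $T$-bounded timers and all phases with $|\theta_p-\theta_q|\le\delta$, every solution satisfies
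$$|x^\perp(t)|\le Ce^{-\gamma(t-t_0)}|x^\perp(t_0)|\qquad(t\ge t_0).$$
The time $t_0\le h+\delta$ depends only on the phases. △

*Proof.* Apply Lemma 5 and (13) with rate $\gamma+1$. Put $D=\delta+1$ and $h=2D+\ell+1$, where $\ell\ge\delta$ will be chosen below.

Let $\tau\in[0,h)$ be an agent's local time modulo $h$. Set $\chi_p=1$ for $\tau\in[D,D+\ell)$, and $\chi_p=0$ otherwise. At $\tau=0$, reset to zero both the state of $R$ and an auxiliary state $\xi_p$, which obeys
$$\dot\xi_p=A\xi_p+Bu_p-G\chi_p\hat e_p.$$
For $\tau<h-1$, let $u_p$ be the output of $R$ with input $\chi_p\hat e_p$. During the last unit of time, apply the minimum-energy input that steers $\xi_p$ to zero. By controllability, this input exists and is a bounded linear function of the value of $\xi_p$ stored at $\tau=h-1$.

Choose $t_0\le h+\delta$ so that all agents begin a cycle at positive times in $[t_0-\delta,t_0]$. Shift time so that $t_0=0$. The virtual state $\tilde x_p=x_p-\xi_p$ is then continuous and satisfies
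$$\dot{\tilde x}_p=A\tilde x_p+G\chi_p\hat e_p.$$
It equals $x_p$ at $t=0$ and at $t=h$, because at those times every agent has begun a cycle and has not yet listened.

Within $[0,h]$, listening occurs only in $[1,D+\ell)$. All agents listen throughout $[D,\ell+1)$, and no agent steers during $[0,D+\ell]$. On the latter interval, Lemma 5 shows that (5) holds for $z_p=(\tilde x_p,f_p)$, where
$$\dot f_p=A_ff_p+B_f\chi_p\hat e_p,\qquad f_p(0)=0.$$

Since $T\le1$, we have $M(T)\le C|x^\perp(0)|$. Apply Item 1 of Lemma 4 on $[T,D]$ and $[\ell+1,D+\ell]$, and Item 2 on $[D,\ell+1]$. On $[D+\ell,h]$, the state $\tilde x$ evolves freely. Hence
$$|x^\perp(h)|\le C_\delta e^{-(\gamma+1)\ell}|x^\perp(0)|,$$
with $C_\delta$ independent of $\ell$ and the network. Fix $\ell$ so large that $C_\delta e^{-(\gamma+1)\ell}\le e^{-\gamma h}$.

The same estimates bound $|\tilde x^\perp|$ and $|(\chi_p\hat e_p)_p|$ by $C|x^\perp(0)|$ throughout $[0,h]$. Each controller has bounded coefficients, so
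$$|\xi_p(t)|^2\le C\int_0^h|\chi_p\hat e_p|^2\qquad(0\le t\le h).$$
Summing over $p$ gives $|x^\perp(t)|\le C|x^\perp(0)|$ on $[0,h]$. Iterating over successive cycles proves the theorem. ∎

## 7. Examples & Discussion

Write $\kappa=b/a$. Suppose that a scalar $P$ has exactly one pole $p_0$ and one zero $z_0$ in $\mathbb C_\gamma$, both simple, and none on its boundary. For the shifted plant $P(s-\gamma)$, two-point interpolation gives $\mu=(p_0+z_0+2\gamma)/|z_0-p_0|$. The gain-margin theorem then yields
$$\gamma<\gamma^*\iff\sqrt\kappa<\frac{\max(p_0,z_0)+\gamma}{\min(p_0,z_0)+\gamma}.\tag{15}$$

**An agent with inverse response.** Let
$$P(s)=\frac{z_0-s}{(s-p_0)(s+r)},\qquad 0\le p_0<z_0,\quad r>0.$$
By (15),
$$\gamma^*=\frac{z_0-p_0\sqrt\kappa}{\sqrt\kappa-1}$$
whenever this number is less than $r$.

For $p_0=1$ and $z_0=2$, the problem is solvable exactly when $\kappa<4$. At $\kappa=9$ we have $\gamma^*=-1/2$, so every periodic protocol has unbounded disagreement on some graph in $\mathbb G$. Yet Theorem 3 gives any prescribed rate for the same agents and graphs if their clocks agree to within a known tolerance. For a marginally stable agent with $p_0=0$, the limit is $z_0/(\sqrt\kappa-1)$ once $\kappa$ is large.

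**Carts carrying inverted pendulums.** Let the cart mass be $m_c$, the pendulum mass $m_b$, the length $l$ and the gravitational acceleration $g$. With cart position as output, the linearized model is
$$P(s)=\frac{ls^2-g}{s^2\bigl(m_cls^2-(m_c+m_b)g\bigr)}.$$
Applying (15) at small negative $\gamma$ shows that $\gamma^*<0$ whenever $\kappa>1+m_b/m_c$. With a mass ratio of one tenth, an eigenvalue ratio above $1.1$ already defeats every periodic protocol on some graph in $\mathbb G$.

## 8. Conclusion

For identical linear protocols that are periodic or have uniform transient bounds, output feedback consensus without a common clock is governed by a single LTI gain-margin problem. The timers of [1], followed by a suitable compensator, approach that limit on every clustering. A bound on the clock offsets removes it.

The size and degree of the graphs in Theorem 1 depend on the protocol, so the theorem makes no claim under a prescribed bound on either. It also does not cover nonlinear or event-triggered laws, agent-specific designs, exchange of controller states, or aperiodic protocols whose transient bounds depend on the network.

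## Appendix A. Proof of Lemma 1

Let $q$ be prime. Assign a sign $\varepsilon(l)=\pm1$ to each of the $q+1$ lines $l$ through the origin of $\mathbb F_q^2$, and put $\Sigma=\sum_l\varepsilon(l)$. On $\{\pm1\}\times\mathbb F_q^2$, join $(i,v)$ and $(i',v')$ when $v\ne v'$ and $ii'=\varepsilon(\operatorname{span}(v-v'))$. Every vertex has $q^2-1$ neighbors. Give each edge weight $1/(q^2-1)$.

As $\chi$ ranges over the additive characters, the functions $\chi(v)$ and $i\,\chi(v)$, with $i$ the sign coordinate, form an eigenbasis of $W$. The trivial character gives the eigenvalues $1$ and $\nu=\Sigma/(q+1)$. The latter has eigenvector $\phi(i,v)=i$.

For nontrivial $\chi$, the sum of $\chi$ over $l\setminus\{0\}$ is $q-1$ if $l=\ker\chi$, and $-1$ otherwise. The remaining eigenvalues are therefore
$$\frac{-1}{q^2-1}\qquad\text{and}\qquad\frac{q\,\varepsilon(\ker\chi)-\Sigma}{q^2-1}.$$
Their moduli are at most $(2q+1)/(q^2-1)$. For large $q$ and $|\nu|\le\varrho$, the graph lies in $\mathbb G$. The resulting values of $\nu$ are dense in $[-\varrho,\varrho]$. Passing to $\mathcal G_J$ adds only the Laplacian eigenvalue $1$. ∎

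## Appendix B. Proof of Lemma 4

Write $\sum_{r\ge1}L_r=EE^\top$, where $E$ is a weighted incidence matrix. Then $\|L_0\|\le b$ and $\|E\|^2\le b$.

If the blocks of a signal $g$ are sampled at individual times $s_i\in[s-T,s]$, the Cauchy–Schwarz inequality gives
$$\sum_i|g_i(s)-g_i(s_i)|^2\le T\int_{s-T}^s|\dot g|^2.$$
Apply this to $g=L_0y$ and $g=E^\top y$. For $s\ge T$, we obtain
$$|\hat e(s)+Ly(s)|\le2bT\sup_{[s-T,s]}|\dot y^\perp|.\tag{16}$$
This proves $|\hat e|\le CM$. For $s<T$, compare each unexpired hold with a sample taken at time zero. Then (16) holds with the supremum over $[0,s]$ and the additional term $\omega_0+2b|y^\perp(0)|$.

Condition (13) gives $2c_1T\le1/2$. For any switches and $s\ge T$, it follows that
$$|\dot z^\perp(s)|\le c_2|z^\perp(s)|+\tfrac12\sup_{[s-T,s]}|\dot z^\perp|.$$
For $s<T$, the same holds with the supremum over $[0,s]$ and the additional term $C(\omega_0+|z^\perp(0)|)$. Take running suprema, absorb the term with coefficient $1/2$, and apply Gronwall's inequality. This proves Item 1.

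If all switches equal one, then
$$\dot z^\perp=(I\otimes\mathcal A-L\otimes\mathcal B\mathcal H)z^\perp+\rho,\qquad |\rho(s)|\le2c_1T\sup_{[s-T,s]}|\dot z^\perp|.$$
Put $V=\sup_{s\in[t_0-T,t]}e^{\gamma(s-t_0)}|\dot z^\perp(s)|$ and $\epsilon=2c_1Te^{\gamma T}$. Orthogonal diagonalization of $L$ and variation of constants give
$$e^{\gamma(s-t_0)}|z^\perp(s)|\le c_0M(t_0)+\frac{c_0\epsilon}{\beta-\gamma}V\qquad(t_0\le s\le t).$$
Substituting into the differential equation yields
$$V\le(1+c_0c_2)M(t_0)+\epsilon\Bigl(1+\frac{c_0c_2}{\beta-\gamma}\Bigr)V.$$
By (13), the last term is at most $V/2$. Hence $V\le CM(t_0)$, and Item 2 follows. ∎

## Appendix C. Proof of Lemma 5

Take a Smith–McMillan form $P=U_1\Lambda U_2$ [16]. The matrices $U_1,U_2$ are unimodular, and the nonzero diagonal entries of $\Lambda$ are $n_i/d_i$, $i\le r$, with $d_i$ monic. Minimality gives $\prod_id_i=\det(sI-A)$.

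Fix $\beta>\gamma$. Put $q_i=\alpha(s+\beta)^{\deg d_i-1}$, or $q_i=0$ if $d_i=1$. For nonconstant $d_i$, as $\alpha\to\infty$, one root of $d_i+\lambda q_i$ tends to $-\infty$ and the others tend to $-\beta$, uniformly in $\lambda\in[a,b]$. Fix $\alpha$ so that all these polynomials are $\gamma$-stable.

Let $f=(1+\epsilon s)^j$ and $R=U_2^{-1}\Lambda'U_1^{-1}$, where $\Lambda'$ has diagonal entries $q_i/(n_if)$, $i\le r$, and zeros elsewhere. Fix $j$ so large that $R$ is proper. As $\epsilon\to0$, exactly $\deg d_i$ roots of $fd_i+\lambda q_i$ approach those of $d_i+\lambda q_i$. The other $j$ roots satisfy $\epsilon s\to-1$. Both limits are uniform in $\lambda$. Choose $\epsilon$ so that $f$ and all $fd_i+\lambda q_i$ are $\gamma$-stable, and so that $-1/\epsilon$ is not an eigenvalue of $A$.

Now
$$PR=U_1\operatorname{diag}\Bigl(\frac{q_1}{d_1f},\dots,\frac{q_r}{d_rf},0\Bigr)U_1^{-1}=S_1+S_2,$$
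where $S_1$ and $S_2$ are the strictly proper partial fractions with poles at the eigenvalues of $A$ and at $-1/\epsilon$, respectively. Put $\Delta=\operatorname{diag}(d_1,\dots,d_r,I)U_1^{-1}$. Since $\Delta PR$ has no pole at an eigenvalue of $A$, the matrix $\Delta S_1$ is polynomial.

The strictly proper vectors $v$ for which $\Delta v$ is polynomial form a space isomorphic to $\mathbb R[s]^m/\Delta\mathbb R[s]^m$. Its dimension is $\deg\det\Delta=n$. Because $\Delta P$ is polynomial and $(A,B)$ is controllable, this space contains every $H(sI-A)^{-1}x$. By observability, these vectors exhaust it. Hence $S_1=H(sI-A)^{-1}G$ for some $G$.

Let $(A_f,B_f,H_f)$ be a minimal realization of $S_2$. Then
$$\det(sI-\mathcal A+\lambda\mathcal B\mathcal H)=\det(sI-A_f)\,f^{-r}\prod_{i\le r}(fd_i+\lambda q_i).$$
Every root is either $-1/\epsilon$ or a root of some $fd_i+\lambda q_i$. This proves the lemma. ∎
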